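\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\POIU}{\mathit{POIU}}
\newcommand{\POIE}{\mathit{POIE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Indivisibility in Cake Cutting,\\ up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake is to be divided entirely among $n$ players with additive, normalized valuations. The price of indivisibility is the largest factor by which the optimal welfare can increase when each player may receive $k$ intervals instead of one. Arunachaleswaran and Gopalakrishnan introduced four versions of this price. They computed one of them for two players, and gave only lower bounds for the other three when $k<n$. We determine all four, for all $2\le k\le n$, up to an additive absolute constant. Without fairness constraints, the utilitarian price is $nk/(n+k)+O(1)$ and the egalitarian price is $k$. With envy-freeness, the utilitarian price is $k+\rho(n,k)+O(1)=\Theta(k+\sqrt n)$ for an explicit function $\rho$; for fixed $k\ge2$ this is $\sqrt n/4+O(1)$. The envy-free egalitarian price is within $3$ of $nk/(k+1)$, and equals it when $n\ge 3k+12$. In particular, the conjecture that the envy-free prices are $O(k)$ is false.
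\end{abstract}

\section{Introduction}

In cake cutting, a divisible resource such as a strip of land or a period of time is shared among players who value its parts differently. An allocation is \emph{envy-free} if every player likes her own portion at least as much as any other. Its efficiency is measured by the sum of the players' utilities (\emph{utilitarian welfare}) or by the smallest utility (\emph{egalitarian welfare}).

A portion is easiest to use when it is a single interval, but this requirement can be expensive in welfare. It is therefore natural to ask how much is recovered by allowing a few intervals per player. Arunachaleswaran and Gopalakrishnan~\cite{AG} made the question precise.

\begin{definition}
An allocation is \emph{$k$-contiguous} if every portion is a union of at most $k$ intervals, and \emph{contiguous} if it is $1$-contiguous.
\end{definition}

\begin{definition}[\cite{AG}]
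The utilitarian \emph{price of indivisibility} is
\[
\POIU(n,k)=\sup\ \frac{\text{optimal utilitarian welfare of a $k$-contiguous allocation}}{\text{optimal utilitarian welfare of a contiguous allocation}},
\]
where the supremum is over all instances with $n$ players. Restricting both optima to envy-free allocations gives $\POIU_f(n,k)$. Using egalitarian welfare gives $\POIE(n,k)$ and $\POIE_f(n,k)$.
\end{definition}

The results of~\cite{AG} are that $\POIU(2,k)=2-1/k$, and that the other three prices are at least $k$ for $k\le n$ and equal to $n$ for $k>n$. This leaves open $\POIU$ for more than two players, and all four prices when $k<n$.

\subsection{Our Results}

Throughout, $n\ge2$, the whole cake must be allocated, and the constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We prove the following (Theorems~\ref{thm:U}, \ref{thm:E}, \ref{thm:Uf} and~\ref{thm:Ef}):
\begin{align*}
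\POIU(n,k)&=\frac{nk}{n+k}+O(1) &&\text{for all } k,\\
\POIE(n,k)&=\min\{n,k\} &&\text{for all } k,\\
\POIU_f(n,k)&=k+\rho(n,k)+O(1) &&\text{for } 2\le k\le n,\\
\POIE_f(n,k)&=\frac{nk}{k+1} &&\text{for } k\ge2,\ n\ge 3k+12.
\end{align*}
The last formula holds with an error below $3$ for all $2\le k\le n$. The second is only a short observation, included to complete the picture. In the third, $\rho$ is defined by
\begin{equation}\label{eq:rho}
\frac1{\rho(n,k)}=\min_{c>0}\left[\frac1c+\frac{k+c}{n}\,H\!\left(\frac ck\right)\right],
\qquad
H(x)=\begin{cases}1& x\le 2,\\ x/2& 2\le x\le 4,\\ 4-8/x& x\ge 4.\end{cases}
\end{equation}
It satisfies $\rho=\sqrt n/4+O(k)$, and $\rho=n/(k+2\sqrt n)$ when $k\ge\sqrt n/2$.

These results bear on the three conjectures of~\cite{AG}.
\begin{enumerate}
\item The envy-free prices were conjectured to be $O(k)$. Both statements fail at $k=2$, since $\POIU_f(n,2)=\sqrt n/4+O(1)$ and $\POIE_f(n,2)=2n/3$ for $n\ge18$.
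\item It was conjectured that $\POIE(n,k)<\POIE_f(n,k)$ for $k\le n$. This holds for $2\le k\le n-2$. The two sides are equal for $k=1$ and $k=n$. We do not decide the case $k=n-1\ge 2$.
\item It was conjectured that $\POIU(n,k)$ is concave in $k$. We show that it is within an absolute constant of a concave function. Exact concavity remains open.
\end{enumerate}

\subsection{Some Related Work}

We know of no later improvement of the bounds in~\cite{AG}. The closest subsequent work is that of Bei, Lam, Lu and Suksompong~\cite{BLLS}, who compare connected and unrestricted allocations of indivisible goods on a graph, without envy-freeness or a bound on the number of pieces. On long paths their utilitarian price is $\Theta(n)$ and their egalitarian price is $n$.

Aumann and Dombb~\cite{AD} showed that, among contiguous allocations, the price of envy-freeness is $\sqrt n/2+O(1)$ for utilitarian welfare and $n/2$ for egalitarian welfare. Their first result implies $\POIU_f(n,k)=O(k\sqrt n)$. Our envy-free upper bounds start from their idea of counting the cuts of one allocation inside the portions of another. To obtain the correct constant for $\POIU_f$, we also exploit the envy-freeness of the second allocation.

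Arzi, Aumann and Dombb~\cite{AAD} showed that discarding cake can raise the optimal envy-free contiguous welfare by a factor of $\Theta(\sqrt n)$ (utilitarian) or about $n/3$ (egalitarian). Our envy-free lower bounds borrow a device from~\cite{AAD,AD,AG}: the intervals that one player wants are separated by intervals that other players slightly prefer to their alternatives. The knife procedure in Section~\ref{sec:U} is modelled on the local-ratio method for interval scheduling~\cite{BBFNS}. A related greedy procedure for cake appears in~\cite{ADH}.

\section{Model and Notations}

The cake is $[0,1]$. Player $i$ has a valuation $V_i$, which is a probability measure with a continuous density. An allocation $A=(A_1,\dots,A_n)$ partitions the cake into finite unions of intervals. It is envy-free if $V_i(A_i)\ge V_i(A_j)$ for all $i,j$. Endpoints are ignored, and two sets \emph{overlap} if their intersection has positive length. We write $x_+=\max\{x,0\}$.

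An envy-free contiguous allocation always exists~\cite{Stromquist,Su}, and it gives every player at least $1/n$. So all four prices are at most $n$.

If some players hold one interval each, these intervals can be extended to a contiguous allocation of the whole cake without lowering any utility. Letting each player keep the best of her $k$ intervals therefore gives
\begin{equation}\label{eq:trivial}
\POIU(n,k)\le\min\{n,k\},\qquad \POIE(n,k)\le\min\{n,k\}.
\end{equation}
This argument also appears in~\cite{AG,BLLS}.

\subsection{A Class of Cake Cutting Instances}

Our upper bounds apply to all instances. For lower bounds we use instances with disjoint supports, as in~\cite{AG}. The cake is a sequence of intervals called \emph{spikes}. Each spike has a positive \emph{weight} and an \emph{owner}, and is worthless to everyone else. Its value to the owner is its weight divided by the total weight of her spikes. The densities can be chosen to vanish at the ends of the spikes, so that they are continuous.

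\section{The Price of Indivisibility}

\subsection{POIU without Fairness}\label{sec:U}

\begin{lemma}\label{lem:rr}
$\POIU(n,k)\ge nk/(n+k-1)$.
\end{lemma}

\begin{proof}
Take the instance of \cite[Theorem~3.8]{AG}: there are $k$ consecutive rounds, each with one spike of weight $1$ for every player. The optimal $k$-contiguous welfare is $n$. In a contiguous allocation, a player who overlaps $m$ of her spikes has at least $m-1$ of the $k-1$ boundaries between rounds in the interior of her interval. So the welfare is at most $(n+k-1)/k$.
\end{proof}

For the upper bound, fix an instance and a $k$-contiguous allocation $B$. Put $v_i=V_i(B_i)$ and $W=\sum_i v_i$, and let $\OPT$ be the optimal contiguous utilitarian welfare. We can obtain $W/k$ by giving each player one of her intervals, or $1\ge W/n$ by giving everything to one player. The task is to obtain nearly the sum of the two.

\subsubsection{Many Pieces}

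\begin{lemma}\label{lem:many}
If $k\ge n+4$, then $\POIU(n,k)\le nk/(n+k-4)$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ uniformly, and let $x_i$ be the least point with $V_i([0,x_i])=\theta$. Then $x_i$ has distribution $V_i$. If $x_i$ lies in an interval of $B_i$, select that interval and let $s_i$ be its value to $i$. Otherwise let $s_i=0$.

Take distinct players $f,\ell$ with $x_f\le x_i\le x_\ell$ for all $i$. Give $[0,x_f]$ to $f$ and $[x_\ell,1]$ to $\ell$, for a total value of $1$. Almost surely, at most two selected intervals contain $x_f$ or $x_\ell$. The others lie between these points and belong to other players, who receive them. Hence
\[
\OPT\ge 1-\frac4k+\sum_i\E\min\{s_i,2/k\}.
\]
Let $a_1,\dots,a_k$ be the values to $i$ of the intervals of $B_i$, padded with zeros, and put $m=v_i/k\le1/k$. Then
\[
\E\min\{s_i,2/k\}=\sum_j a_j\min\{a_j,2/k\}\ge\sum_j(2a_jm-m^2)=v_i^2/k .
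\]
Thus $\OPT\ge 1-4/k+W^2/(nk)$. The ratio of $W$ to this bound increases with $W$ as long as $W^2\le n(k-4)$. Since $W\le n\le k-4$, it is largest at $W=n$.
\end{proof}

\subsubsection{Fewer Pieces}

For smaller $k$ the bound $v_i^2/k$ is too weak, and we need nearly $v_i/k$ from each player. We will collect these amounts inside a few short random windows, and give the rest of the cake to a few other players. The windows might miss a player whose value is concentrated in a small region. A knife procedure finds such regions first. We sample them more often, and the extra value in them pays for doing so.

\begin{lemma}\label{lem:few}
If $k\le 2n$ and $k^2\ge 3000n$, then $\displaystyle \OPT\ge W\Big(\frac1k+\frac1n-\frac{1200}{k^2}\Big)$.
\end{lemma}

\begin{proof}
The hypotheses give $k\ge1500$ and $n\ge750$. We may assume $\OPT\le W/k+W/n$, so that $\OPT\le 3n/k$. Put
\[
\mu=\frac1n\sum_iV_i,\qquad \lambda=\frac{20}k,\qquad G=\Big\lceil\frac{16n}k\Big\rceil,\qquad h=\Big\lfloor\frac1{8G\lambda}\Big\rfloor .
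\]
Then $8\le G\le 18n/k$, $h\ge1$ and $1/h\le16G\lambda$.

\medskip\noindent\emph{Step 1: cells and prices.}
We cut the cake from left to right into \emph{cells}. A cell is either \emph{plain}, with price $\lambda$, or \emph{marked}, with price $2\lambda$. Write $p(\cdot)$ for the total price of a set of cells. We begin with one empty plain cell at $0$, and with all players unmarked.

Suppose that the existing cells cover $[0,y]$, where $y<1$. Move a knife $x$ to the right from $y$ until one of the following happens, with priority to (a).
\begin{itemize}
\item[(a)] For some unmarked player $i$ and some $0\le j<h$, the union $J$ of the last $j$ cells satisfies $V_i(J\cup[y,x])\ge p(J)+2\lambda$. Make $[y,x]$ a marked cell. Mark one such player $i$, and call $J\cup[y,x]$ her \emph{claim}.
\item[(b)] We have $\mu([y,x])=\lambda$ or $x=1$. Make $[y,x]$ a plain cell.
\end{itemize}
At all times, every unmarked player $i$ and every union $I$ of at most $h$ consecutive cells satisfy
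\begin{equation}\label{eq:dom}
V_i(I)\le p(I)+\lambda .
\end{equation}
Indeed, by induction (a) does not hold at $x=y$. By continuity, $V_i(J\cup[y,x])\le p(J)+2\lambda$ when the knife stops, and the new cell has price at least $\lambda$.

Let $r$ be the final number of marked cells, which is also the number of marked players. There are at most $1/\lambda+1$ nonempty plain cells, and every cell has $\mu$-measure at most $\lambda$. So the total price $P$ satisfies $1\le P\le1+2\lambda+2\lambda r$. Put $T=(1+1/h)P$. Then
\begin{equation}\label{eq:T}
1\le T\le 1+16G\lambda+4\lambda+4\lambda r .
\end{equation}

The \emph{surplus} of a claim $I$ of player $i$ is $V_i(I)-\mu(I)$. Since $V_i(I)\ge p(I)$, the surplus is at least $\lambda$ times the number of marked cells in $I$. \emph{Retain} the claim ending in the last marked cell, then the claim ending in the last marked cell to the left of that claim, and so on. The retained claims are disjoint, belong to distinct players, and cover all marked cells. Their total surplus is therefore at least $\lambda r$. In particular $\lambda r\le\OPT$, so $r\le 3n/20$.

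\medskip\noindent\emph{Step 2: windows.}
Sample $G$ cells independently, with probabilities proportional to price. Each sampled cell, together with the next cell if there is one, forms a \emph{window}. The windows have total $\mu$-measure at most $2G\lambda$.

A retained claim \emph{survives} if it shares no cell with a window. It has at most $h$ cells, so it fails to survive with probability at most $2G\lambda(h+1)/P\le1/2$. Hence the total surplus $\Gamma$ of the surviving claims satisfies $\E\Gamma\ge\lambda r/2$.

\medskip\noindent\emph{Step 3: the value inside the windows.}
Cut the intervals of $B$ at the cell boundaries into \emph{fragments}. Player $i$ has at most $k_i$ fragments, where $k_i\ge k$ and $\sum_i(k_i-k)\le1/\lambda+r$. For an unmarked player $i$, let $Y_i$ be the value of her best fragment inside a window, or $0$ if there is none.

Suppose $v_i>0$. For $s\ge0$, let $m(s)$ be the total value of her fragments of value greater than $s$, and let $U$ be the set of cells containing them. Consider a maximal run $Q$ of consecutive cells of $U$, with $j$ cells. Splitting it into $\lceil j/h\rceil$ parts and using \eqref{eq:dom} gives
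\[
V_i(Q)\le p(Q)+\lambda+\lambda j/h\le(1+1/h)\,(p(Q)+\lambda).
\]
The run $Q$ is preceded by a cell outside $U$, possibly the initial empty cell. This cell has price at least $\lambda$, and sampling it produces a window that meets $U$. Summing over the runs, a single window contains a cell of $U$ with probability at least $V_i(U)/T\ge m(s)/T$.

The function $m\mapsto1-(1-m/T)^G$ is concave on $[0,v_i]$ and vanishes at $0$. Also, $\int_0^\infty m(s)\,ds$ is the sum of the squares of the fragment values, which is at least $v_i^2/k_i$. Hence
\begin{align*}
\E Y_i&\ge\int_0^\infty\Big(1-\big(1-m(s)/T\big)^G\Big)\,ds
\ \ge\ \frac{v_i}{k_i}\Big(1-(1-v_i/T)^G\Big)\\
&\ge\frac{v_i}k-\frac{k_i-k}{k^2}-\frac{T-v_i}{kG}.
\end{align*}
The last step uses $z(1-z)^{G-1}\le1/G$ with $z=v_i/T$. The final bound is trivial if $v_i=0$. Now sum over the unmarked players. Using $kG\ge16n$, we find that $Y=\sum_i Y_i$ satisfies
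\begin{equation}\label{eq:Y}
\E Y\ge\frac Wk-\frac{2r}k-\frac1{20k}-\frac{T-W/n}{16}.
\end{equation}

\medskip\noindent\emph{Step 4: the rest of the cake.}
Fix the windows. Give the surviving claims to their players, and give each unmarked player her best fragment inside a window. These intervals are disjoint, so their total value is at most $\OPT\le3n/k$.

The cake outside the windows and surviving claims consists of $F\le G+r+1\le n$ intervals. Assign them to $F$ distinct, uniformly random players, who give up whatever they held. Each such interval contributes its $\mu$-measure in expectation. The expected value given up is at most $(F/n)(3n/k)$. These $F$ intervals and the surviving claims together have $\mu$-measure at least $1-2G\lambda$. Therefore
\[
\OPT\ge 1-2G\lambda+\Gamma+Y-\frac{3(G+r+1)}k .
\]
Take expectations and substitute \eqref{eq:Y} and \eqref{eq:T}. The coefficient of $r$ is $\lambda/2-\lambda/4-5/k=0$, and we obtain
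\[
\OPT\ge\frac Wk+1-\frac{1-W/n}{16}-\frac{63G+9}k
\ \ge\ \frac Wk+\frac Wn+\frac{15}{16}\Big(1-\frac Wn\Big)-\frac{1200n}{k^2}.
\]
Since $1200n/k^2\le15/16$, the last two terms sum to at least $-1200W/k^2$.
\end{proof}

\begin{theorem}\label{thm:U}
For all $n\ge2$ and $k\ge1$, $\ \POIU(n,k)=\dfrac{nk}{n+k}+O(1)$.
\end{theorem}

\begin{proof}
Put $R=nk/(n+k)\le k$. Lemma~\ref{lem:rr} gives $\POIU\ge R$. If $k\ge n+4$, Lemma~\ref{lem:many} gives $\POIU\le R+2$. If $k^2<3000n$, then \eqref{eq:trivial} gives $\POIU\le k=R+k^2/(n+k)\le R+3000$. In the remaining case $1500\le k\le 2n$, and Lemma~\ref{lem:few} gives $\POIU\le R/(1-1200/k)\le R+6000$.
\end{proof}

\subsection{POIE without Fairness}

\begin{theorem}\label{thm:E}
For all $n\ge2$ and $k\ge1$, $\ \POIE(n,k)=\min\{n,k\}$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:trivial}. The lower bound is due to~\cite{AG}. Use the instance of Lemma~\ref{lem:rr} with $\min\{n,k\}$ rounds. It has fewer than $n$ boundaries between rounds, so in a contiguous allocation some player overlaps at most one of her spikes.
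\end{proof}

\subsection{POIU with Fairness}

We first put $\rho=\rho(n,k)$ in the form in which it arises. For real $t,c>0$ with $tc\le n$, define
\[
L(t,c)=n-t(c-2k)_+,\qquad g(t,c,L)=\frac{tc/(k+c)}{t/(k+c)+n/L}.
\]

\begin{lemma}\label{lem:rho}
The maximum of $g(t,c,L(t,c))$ is $\rho$. It is attained at a point with $\sqrt n/6\le c\le6\sqrt n$, $tc\ge n/2$ and $L(t,c)\ge n/2$. Moreover,
\[
\frac{n}{4(k+\sqrt n)}\le\rho\le\frac n{k+2\sqrt n},\qquad \rho=\frac{\sqrt n}4+O(k),
\]
and the upper bound is an equality when $k\ge\sqrt n/2$.
\end{lemma}

\begin{proof}
With $\alpha=tc/n\in(0,1]$ and $\beta=(1-2k/c)_+$, we have $L(t,c)=n(1-\alpha\beta)$ and
\[
\frac1g=\frac1c+\frac{k+c}{n\,\alpha(1-\alpha\beta)}.
\]
The best $\alpha$ is $1$ if $\beta\le1/2$, and $1/(2\beta)$ otherwise. It satisfies $\alpha\ge1/2$, $\alpha\beta\le1/2$ and $\alpha(1-\alpha\beta)=1/H(c/k)$. This gives \eqref{eq:rho}.

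The two bounds on $\rho$ follow from $1\le H\le4$. If $k\ge\sqrt n/2$, then $c=\sqrt n$ attains the upper bound. Otherwise a minimizer satisfies $1/c+c/n\le1/\rho\le6/\sqrt n$, which puts $c$ in the stated range.

Finally, $H(x)\ge4-8/x$ for all $x>0$, so $4/\sqrt n-8k/n\le1/\rho\le4/\sqrt n+4k/n$. This gives $\rho=\sqrt n/4+O(k)$ for $k\le\sqrt n/4$. For larger $k$ the estimate follows from $\rho\le\sqrt n/2$.
\end{proof}

\subsubsection{The Upper Bound}

Let $A$ be an envy-free contiguous allocation and $B$ a $k$-contiguous allocation. Put $u_i=V_i(A_i)\ge1/n$ and $v_i=V_i(B_i)$. Let $c_i$ be the number of cuts of $A$ in the interiors of the intervals of $B_i$.

\begin{lemma}\label{lem:count}
We have $\sum_ic_i\le n-1$. The portion $B_i$ overlaps at most $k+c_i$ portions of $A$ and contains at least $c_i-k$ of them. In particular, $v_i\le(k+c_i)u_i$.
\end{lemma}

\begin{proof}
The allocation $A$ has $n-1$ cuts. An interval with $d$ of them in its interior overlaps at most $d+1$ portions of $A$ and contains at least $d-1$. Each portion of $A$ is worth at most $u_i$ to player $i$.
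\end{proof}

\begin{lemma}\label{lem:Uf-up}
If $B$ is also envy-free, then $\sum_iv_i\le(k+\rho+20)\sum_iu_i$.
\end{lemma}

\begin{proof}
Let $S=\{j:c_j>\rho\}$. If $S$ is empty, Lemma~\ref{lem:count} suffices. Otherwise let $t=|S|$, and let $c$ be the average of $c_j$ over $S$, so that $t\rho<tc<n$. Put $L=\max\{L(t,c),n/4\}$ and $\Delta_i=v_i-(k+\rho)u_i$.

For $j\in S$ we have $u_j\ge v_j/(k+c_j)$ and $v_j\le1$, so $\Delta_j\le(c_j-\rho)/(k+c_j)$. This bound is concave in $c_j$. Therefore
\begin{equation}\label{eq:S}
\sum_{j\in S}\Delta_j\le\frac{t(c-\rho)}{k+c}\le\frac{\rho n}L .
\end{equation}
For the second inequality, rearrange $g(t,c,L(t,c))\le\rho$ to bound the middle term by $\rho n/L(t,c)$. The same inequality at $(t/2,c)$, where $L(t/2,c)\ge n/2$, bounds it by $4\rho$.

Now let $i\notin S$. We claim that $u_i\ge1/(L+tc_i)$. If $c\le2k$, then $L=n$ and this is clear. Suppose $c>2k$. The portions $B_j$ with $j\in S$ contain at least $t(c-k)$ portions of $A$ in total. Since $B$ is envy-free, each $B_j$ is worth at most $v_i\le(k+c_i)u_i$ to player $i$. These $t$ portions and the remaining portions of $A$ cover the cake, so
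\[
1\le t(k+c_i)u_i+\big(n-t(c-k)\big)u_i=\big(L(t,c)+tc_i\big)u_i .
\]
This proves the claim. Thus $u_i\ge1/L-tc_i/L^2$. Using $c_i\le\rho$, $t\rho\le n$ and $L\ge n/4$, we get
\[
-\Delta_i\ge(\rho-c_i)u_i\ge\frac\rho L-\frac{c_i}L-\frac{\rho tc_i}{L^2}\ge\frac\rho L-\frac{20c_i}n .
\]
Together with \eqref{eq:S}, this yields
\[
\sum_i\Delta_i\le\frac{t\rho}L+\frac{20}n\sum_{i\notin S}c_i\le\frac4n\sum_{j\in S}c_j+\frac{20}n\sum_{i\notin S}c_i\le20\le20\sum_iu_i.\qedhere
\]
\end{proof}

\subsubsection{A Matching Lower Bound}

Let $k\ge2$ and $0<\epsilon<1$. Choose integers $t\ge0$ and $c\ge1$, and put $M=n-t-2$ and $q=\min\{k,c\}$. We require that either $t=0$ and $k\le n-2$, or
\begin{equation}\label{eq:cond}
t\ge2,\qquad tc\le M,\qquad k+c\le M+1,\qquad tq\ge k+1 .
\end{equation}
The instance has $t$ \emph{collectors}, $M$ \emph{keepers} and two \emph{guards}. Keepers and guards are called \emph{ordinary}. Each keeper owns one \emph{favourite} spike of weight $1+\epsilon$, and all other spikes have weight $1$. The $M$ favourites divide the rest of the cake into $M+1$ \emph{rooms}, which we now fill.

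\medskip\noindent\emph{The collectors' spikes.}
Write $c=r_1+\dots+r_q$ with positive integers $r_j$. Split the first $tc$ favourites into consecutive \emph{runs}: first $t$ runs of length $r_1$, then $t$ runs of length $r_2$, and so on. Deal the runs to the collectors cyclically. A room between two favourites of the same run is \emph{closed}, and all other rooms are \emph{open}.

Two runs of one collector border no common room, because $t\ge2$. So her runs border $c+q$ rooms, of which $c-q$ are closed. She owns one spike in each of these rooms. In the open rooms at the two ends of a run, her spike is placed next to the run. If $q<k$, then no room is closed, and she also owns one spike in each of $k-q$ further rooms.

Thus each collector has $k+c$ spikes, in distinct rooms. They are covered by $k$ intervals which contain nothing else except her runs and their closed rooms. We call the union of these intervals her \emph{territory}. The territories are disjoint.

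\medskip\noindent\emph{The ordinary players' spikes.}
Place one \emph{block} in every open room, outside the territories. Also place one in $\min\{c-q,k-2\}$ of the closed rooms of each collector. The number of blocks is
\[
\Lambda=M+1-t(c-2k+2)_+ .
\]
The stretch between two consecutive blocks is a \emph{gate}. Every gate contains a favourite. Every favourite lies in a gate, since the first and last rooms are open.

A block is a string of consecutive spikes, one for each ordinary player, except that a keeper has no spike in the two blocks next to the gate containing her favourite. Odd-numbered blocks begin with the first guard and end with the second. Even-numbered blocks begin with the second guard and end with the first. So the two spikes flanking any gate belong to the same guard.

Favourites alone would not confine each player to one spike. For example, with favourites starred, $1\,2\,3^*\,1\mid 2^*\mid 3\,1^*\,2\,3$ is an envy-free division among players $1,2,3$. The guards rule out such exchanges.

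\begin{lemma}\label{lem:force}
In every envy-free contiguous allocation of this instance, each player overlaps at most one of her own spikes.
\end{lemma}

\begin{proof}
Let $Z$ be the set of ordinary players who overlap at least two of their own spikes. Let $Z'$ be the set of keepers whose favourite lies wholly in another player's portion. A keeper in $Z'$ must obtain weight at least $1+\epsilon$ from spikes of weight $1$. Hence $Z'\subseteq Z$.

There is a whole gate between any two consecutive spikes of an ordinary player. So each member of $Z$ holds the favourite of a member of $Z'$, and $|Z|\le|Z'|$. It follows that $Z=Z'$, and in particular $Z$ contains no guard.

A keeper in $Z$ would hold a whole gate together with its two flanking spikes. The guard who owns them would need weight at least $2$, and so would belong to $Z$. Therefore $Z=Z'=\emptyset$. Finally, since $Z'$ is empty, no collector holds a whole favourite. So a collector overlaps at most one room, and at most one of her spikes.
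\end{proof}

\begin{lemma}\label{lem:alloc}
The instance has an envy-free $k$-contiguous allocation in which each collector receives all her spikes and each ordinary player receives $k$ of hers.
\end{lemma}

\begin{proof}
Give each collector her territory. What remains is the blocks in open rooms, which we call open blocks, and the favourites outside the runs.

Each ordinary player has at least $k$ spikes in this remainder. If $t=0$, she has at least $n-2\ge k$. If \eqref{eq:cond} holds, there are $M+1-t(c-q)\ge1+tq\ge k+2$ open blocks, and she is absent from at most two.

Match the open blocks to distinct ordinary players who have spikes in them. Hall's condition holds because the guards appear in every block, and any three blocks together contain spikes of all $M+2$ ordinary players. Each ordinary player now selects $k$ of her spikes in the remainder. She includes her spike in her matched block, if she has one, and her favourite, if she has one in the remainder. This is possible since $k\ge2$.

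Give the selected favourites to their owners. Cut every open block at spike boundaries into intervals containing exactly one selected spike each, and give each interval to the owner of that spike. This allocates the whole cake.

The collectors have utility $1$. An ordinary player receives weight at least $k$. Another ordinary player's portion contains at most $k$ of her spikes, all of weight $1$. A territory contains weight at most $(k-2)+(1+\epsilon)<k$ of hers. So there is no envy.
\end{proof}

\begin{theorem}\label{thm:Uf}
For $2\le k\le n$, $\ \POIU_f(n,k)=k+\rho(n,k)+O(1)=\Theta(k+\sqrt n)$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:Uf-up}. For the lower bound we may assume that $n$ exceeds a large absolute constant.

Let $z$ be the sum, over the ordinary players, of the value of one own spike of weight $1$. Each ordinary player has total weight at least $\Lambda-1$, so $z\le n/(\Lambda-1)$. By Lemmas~\ref{lem:force} and~\ref{lem:alloc},
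\[
(1+\epsilon)\,\POIU_f(n,k)\ge\frac{kz+t}{z+t/(k+c)}=k+\frac{tc/(k+c)}{t/(k+c)+z}.
\]
Let $\epsilon\to0$. Taking $t=0$, with $\min\{k,n-2\}$ in place of $k$, gives $\POIU_f(n,k)\ge k-2$. This suffices when $k>n/8$, because then $\rho\le8$. Under \eqref{eq:cond} we get
\[
\POIU_f(n,k)\ge k+g(t,c,\Lambda-1).
\]

Suppose $k\le n/8$, and let $(t^*,c^*)$ be the maximizer from Lemma~\ref{lem:rho}. Then $\sqrt n/12\le t^*\le6\sqrt n$. Take $c=\lfloor c^*\rfloor$ and $t=\lfloor t^*\rfloor-40$. We have
\[
n/2-O(\sqrt n)\le tc\le n-40c^*\le n-6\sqrt n\le M .
\]
For large $n$ we also have $t\ge2$, $k+c\le M+1$ and $tq=\min\{tk,tc\}\ge k+1$. So \eqref{eq:cond} holds.

Moreover, $\Lambda-1=L(t^*,c^*)+O(\sqrt n)$ and $L(t^*,c^*)\ge n/2$. Thus $t$, $c$, $k+c$ and $\Lambda-1$ are within factors $1+O(n^{-1/2})$ of $t^*$, $c^*$, $k+c^*$ and $L(t^*,c^*)$, respectively. Since $\rho\le\sqrt n/2$,
\[
g(t,c,\Lambda-1)=\rho\,\big(1+O(n^{-1/2})\big)=\rho+O(1).
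\]
The order of growth follows from Lemma~\ref{lem:rho} and $\POIU_f\ge1$.
\end{proof}

\subsection{POIE with Fairness}

\begin{lemma}\label{lem:Ef-low}
If $2\le k<n$, then $\POIE_f(n,k)\ge nk/(k+1)$. If $k\ge n$, then $\POIE_f(n,k)=n$.
\end{lemma}

\begin{proof}
Let $2\le k<n$ and $0<\epsilon<1$. One player owns $n$ equal spikes $p_0,\dots,p_{n-1}$. There are $k$ \emph{wall} players, who own a single spike each, $w_1,\dots,w_k$. The other $n-1-k$ players are keepers. Keeper $i$ owns a favourite $f_i$ of weight $1+\epsilon$, and one spike of weight $1$ in each of the blocks $D_1,\dots,D_k$. The cake is
\[
p_0\ D_1\,w_1\ p_1\ D_2\,w_2\ p_2\ \cdots\ D_k\,w_k\ p_k\ f_1\ p_{k+1}\ f_2\ \cdots\ f_{n-1-k}\ p_{n-1}.
\]

Consider an envy-free contiguous allocation. No spike $w_j$ lies wholly in another player's portion. So each keeper overlaps at most one of her spikes, and she would envy any other player who held her whole favourite. The first player therefore holds no whole $w_j$ or $f_i$. She overlaps at most one $p_j$, and the egalitarian welfare is at most $1/n$.

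With $k$ intervals per player, give the first player $p_1,\dots,p_{k-1}$ and everything from $p_k$ onwards. Give the spikes $w_j$ and the spikes in the blocks to their owners, and attach $p_0$ to the adjacent interval. The first player has utility $1-1/n\ge k/(k+1)$, each keeper has $k/(k+1+\epsilon)$, and each wall player has $1$. All utilities exceed $1/2$, so there is no envy. Now let $\epsilon\to0$.

For $k\ge n$, the value $n$ is stated in~\cite{AG}. It is attained by the cake $p_0\,w_1\,p_1\cdots w_{n-1}\,p_{n-1}$.
\end{proof}

\begin{lemma}\label{lem:Ef-up}
$\displaystyle \POIE_f(n,k)\le\max\Big\{\frac{nk}{k+1},\frac{n+3k}2\Big\}$.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:count}. Let $i$ minimize $u_i$, and put $v=\min_jv_j$. If $v\le k/(k+1)$, then $v/u_i\le nk/(k+1)$. So assume that $v>k/(k+1)$.

Suppose that $B_i$ overlaps exactly $m$ portions of $A$. Then $v/u_i\le m$ and $c_i\ge m-k$. All but at most $2k$ of these portions are contained in $B_i$. So at least $m-2k-1$ players $j\ne i$ have $A_j\subseteq B_i$. For each of them $A_j$ is disjoint from $B_j$, and hence
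\[
u_j\le1-v<v/k\le v_j/k .
\]
By Lemma~\ref{lem:count}, this forces $c_j\ge1$. Counting cuts gives $(m-k)+(m-2k-1)\le n-1$, that is, $m\le(n+3k)/2$.
\end{proof}

\begin{theorem}\label{thm:Ef}
For $2\le k\le n$,
\[
\frac{nk}{k+1}\le\POIE_f(n,k)<\frac{nk}{k+1}+3 .
\]
The lower bound is an equality if $n\ge3k(k+1)/(k-1)$, and in particular if $n\ge3k+12$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:Ef-low}. If $n\le3k$, the trivial upper bound $n$ exceeds it by $n/(k+1)<3$. For $n\ge3k$ we use Lemma~\ref{lem:Ef-up}. The difference $(n+3k)/2-nk/(k+1)$ is below $3$ at $n=3k$ and decreases with $n$. It vanishes at $n=3k(k+1)/(k-1)=3k+6+6/(k-1)$.
\end{proof}

\section{Discussion}

Without fairness constraints, a second interval per player can at most double the optimal welfare. With envy-freeness, it can multiply the utilitarian welfare by about $\sqrt n/4$ and the egalitarian welfare by $2n/3$. In our instances, the second interval compensates a player for giving up her favourite spike, and this lets another player join many valuable regions into one.

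We have not tried to optimize the additive constants, and the one in Theorem~\ref{thm:U} is large when $k<n+4$. The exact utilitarian prices remain open, and with them the concavity conjecture of~\cite{AG}. So does the exact value of $\POIE_f(n,k)$ for $k<n<3k(k+1)/(k-1)$.

\begin{thebibliography}{9}

\bibitem{AG}
E.~R. Arunachaleswaran and R.~Gopalakrishnan.
The price of indivisibility in cake cutting.
arXiv:1801.08341, 2018.

\bibitem{AAD}
O.~Arzi, Y.~Aumann and Y.~Dombb.
Throw one's cake --- and eat it too.
arXiv:1101.4401, 2011.

\bibitem{AD}
Y.~Aumann and Y.~Dombb.
The efficiency of fair division with connected pieces.
\emph{ACM Transactions on Economics and Computation} 3(4), Article 23, 2015.

\bibitem{ADH}
Y.~Aumann, Y.~Dombb and A.~Hassidim.
Computing socially-efficient cake divisions.
arXiv:1205.3982, 2012.

\bibitem{BBFNS}
A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor and B.~Schieber.
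A unified approach to approximating resource allocation and scheduling.
\emph{Journal of the ACM} 48(5):1069--1090, 2001.

\bibitem{BLLS}
X.~Bei, A.~Lam, X.~Lu and W.~Suksompong.
Welfare loss in connected resource allocation.
arXiv:2405.03467, 2024.

\bibitem{Stromquist}
W.~Stromquist.
How to cut a cake fairly.
\emph{American Mathematical Monthly} 87(8):640--644, 1980.

\bibitem{Su}
F.~E. Su.
Rental harmony: Sperner's lemma in fair division.
\emph{American Mathematical Monthly} 106(10):930--942, 1999.

\end{thebibliography}
\end{document}
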